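# One small eigenvalue can make symmetric nonlinear equations exponentially hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zou and Zhang [15] proved that an inexact modified Fletcher-Reeves (MFR) method for symmetric nonlinear equations approaches a stationary point of the residual along a subsequence. Such a point is a solution if the Jacobian is nonsingular there. When the Jacobian is bounded and uniformly nonsingular on $R^n$, the cost of solving the system is known to be independent of $n$. We show that this hypothesis cannot be relaxed by even one eigenvalue. We consider systems that differ from a known orthogonal linear system by a bounded term, so that a solution always exists. Their Jacobian is symmetric, bounded and Lipschitz continuous, and at each point all of its eigenvalues but at most one are bounded away from zero. For a suitable choice of these bounds and of the accuracy, all independent of $n$, the worst-case number of evaluations is $e^{\Theta(n)}$. The lower bound holds for randomized methods and for methods that use derivatives of any order.

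**Keywords.** Symmetric nonlinear equations; singular Jacobian; evaluation complexity; lower bound.

**AMS subject classification 2020.** 65H10, 90C60, 65K05.

## 1 Introduction

This paper concerns the number of evaluations needed to solve

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is smooth and has a symmetric Jacobian $J(x)$. Such a mapping is the gradient of a potential. The solutions may be saddle points of that potential, as they are for KKT systems.

Symmetry allows the gradient $J(x)F(x)$ of $f(x)=\frac12\|F(x)\|^2$ to be estimated by one difference quotient. Li and Fukushima [10] used this fact in a BFGS method, and Li and Wang [11] and Zou and Zhang [15] used it in MFR methods. For a bounded level set and a Lipschitz continuous Jacobian, the result of [15] is

$$\liminf_{k\to\infty}\|J(x_k)F(x_k)\|=0. \tag{1.2}$$

Grapiglia and Chorobura [8] gave evaluation bounds for reaching approximate stationary points of $f$ without derivatives.

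To pass from (1.2) to a solution of (1.1), one usually assumes that $J$ is uniformly nonsingular. Recently, Su, Zhang and Zhao [14] showed how strong this assumption is. If all eigenvalues of $J(x)$ have modulus in $[\mu,L]$ for every $x\in R^n$, their method finds a point with $\|F(x)\|\le\varepsilon$ in

$$O\big((L/\mu)^2\log(\|F(x_0)\|/\varepsilon)\big) \tag{1.3}$$

first-order queries, whatever the dimension.

We ask whether efficient solution survives the mildest loss of rank, in which $J(x)$ may have one small eigenvalue. There is some reason to expect so. Near such a point (1.1) reduces to one scalar equation, and continuation methods routinely pass simple turning points [1]. To guarantee that a solution exists, we take $F$ to be a nonsingular linear mapping plus a bounded term, as in the boundary value problem tested in [10, 15]. All norms are Euclidean or the induced operator norms.

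**Assumption 1.** The mapping $F$ is $C^\infty$, its Jacobian is symmetric, and the following conditions hold for all $x,y\in R^n$.

(i) $\|F(x)-Ax\|\le1$, where $A$ is a known diagonal matrix with diagonal entries $\pm1$.

(ii) $\|J(x)\|\le L$ and $\|J(x)-J(y)\|\le L\|x-y\|$.

(iii) At most one eigenvalue of $J(x)$, counted with multiplicity, lies in $(-\mu,\mu)$.

By (i), all level sets of $f$ are bounded, so the hypotheses of [15] hold for every starting point. Moreover, $x\mapsto x-AF(x)$ maps the closed unit ball into itself, so (1.1) has a solution in that ball by Brouwer's theorem.

A *method* chooses points adaptively, with unlimited computation and possibly at random. An *evaluation* returns the germ of a potential of $F$ at the chosen point. In particular, it returns $F$ and all of its derivatives there. The output of a method is counted among the evaluated points.

Our main result is Theorem 3.1. It gives absolute constants $L,\mu,\varepsilon,c>0$ with the following property. For all large $n$ and every method making at most $e^{cn}$ evaluations, there is a system satisfying Assumption 1 on which the method reaches $\|F(x)\|\le\varepsilon$ with probability at most $e^{-cn}$. Exhaustive search takes $e^{O(n)}$ evaluations. If "at most one" is replaced by "no" in (iii), the cost drops to (1.3).

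Exponential lower bounds without symmetry go back to Hirsch, Papadimitriou and Vavasis [9]; see Rubinstein [13] for the Euclidean norm. For gradient fields, the closest results are the PPAD-hardness of min-max stationarity on a box, due to Bernasconi and Castiglioni [3], and the query bound $2^{n^{\Omega(1)}}$ of Bernasconi, Castiglioni, Celli and Hollender [4]. The latter uses an accuracy that tends to zero as $n$ grows, and it has no spectral condition like (iii). There is also an exponential deterministic bound in [14], but it confines the queries to a ball in which a solution is merely promised to lie. Here the queries are unrestricted.

The proof has two parts. We first hide a long curve in the unit sphere and build a potential whose nearly critical points all lie near the far part of the curve. A bounded potential cannot keep a fixed slope along an exponentially long curve. We therefore produce the slope with a periodic family of saddle problems, whose value increases with the parameter at every critical point that is not itself hidden. The Hessian of the resulting potential becomes uniformly nonsingular after a correction of rank at most twelve. We then add a small, rapidly oscillating term that leaves at most one small eigenvalue.

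Several ingredients have earlier sources. Hidden paths come from [9, 13], and the probabilistic argument follows the usual pattern, as in [5]. Using a hard fixed point problem twice, once inside a gadget and once outside it, is the idea of [3, 4]. Our mapping $T$ is modeled on the Lipschitz mappings without approximate fixed points of Lin and Sternfeld [12], and the periodic family is analogous to the positive loops of contact geometry [7]. Simplifying singularities by small oscillations is the principle of wrinkling [2, 6]. None of these results is needed in the proofs.

Section 2 constructs the potential. Section 3 reduces the number of small eigenvalues to one and proves the complexity bound. Section 4 contains some remarks.

## 2 Construction of the potential

The construction has a parameter $\delta\in(0,1/8]$, an integer $d\ge1$, and an integer $N\ge8$ divisible by $4$. In this section, $c$ and $C$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $\delta$, $d$, $N$ or the vectors $v_i$ below. We call a smooth mapping *tame* if it and its first three derivatives are bounded by such a constant.

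Fix a smooth nondecreasing function $\lambda$ with $\lambda=0$ on $(-\infty,1/4]$ and $\lambda=1$ on $[3/4,\infty)$. Fix also a smooth convex nonincreasing function $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$.

Let $m=8d+3$ and write $R^m=R^3\oplus E_0\oplus\cdots\oplus E_7$, where each $E_j$ is a copy of $R^d$. Consider sequences $v=(v_i)_{i\in Z}$ of period $2N$ of the following form. The vectors $v_{-1},v_0,v_1$ are the standard basis of $R^3$. Every other $v_i$ in a period lies in $E_{i\bmod 8}$ and has entries $\pm d^{-1/2}$ there. We call $v$ *separated* if

$$|v_i^Tv_j|\le\delta\quad\text{whenever } i\not\equiv j \pmod{2N}.$$

Until the proof of Theorem 3.1, $v$ is a fixed separated sequence.

Let $B(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $B(t)=0$ otherwise. Define

$$\beta_i(\tau)=\frac{B(\tau-i)}{\big(\sum_jB(\tau-j)^2\big)^{1/2}},\qquad \Gamma(\tau)=\sum_i\beta_i(\tau)v_i,\qquad k(\tau,\sigma)=\sum_i\beta_i(\tau)\beta_i(\sigma).$$

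At most four of the $\beta_i(\tau)$ are nonzero, so $\sum_i\beta_i(\tau)\le2$. The curve $\Gamma$ is closed. We represent its parameter in $[-N,N]$ and write $|\tau-\sigma|$ for the distance modulo $2N$. The arguments of $k$ are always taken to be nearest representatives.

**Lemma 2.1.** *We have $\|\Gamma\|=1$ and $\|\Gamma'\|\ge c$, and the derivatives of $\Gamma$ up to order four are bounded by $C$. Moreover:*

*(i) If $|\tau-\sigma|\le4$ or $\sigma=0$, then $\Gamma(\tau)^T\Gamma(\sigma)=k(\tau,\sigma)$. If $|\tau-\sigma|\ge4$, then $|\Gamma(\tau)^T\Gamma(\sigma)|\le4\delta$.*

*(ii) If $\tau\ne\sigma$ and $k(\tau,\sigma)>0$, then $(\sigma-\tau)\,\partial_\tau k(\tau,\sigma)>0$.*

*(iii) For each $\omega>0$ there is $c(\omega)>0$, depending only on $\omega$, such that $|\tau-\sigma|\ge\omega$ implies $\Gamma(\tau)^T\Gamma(\sigma)\le1-c(\omega)$.*

**Proof.** Any eight consecutive $v_i$ are orthonormal, and $v_{-1},v_0,v_1$ are orthogonal to all the other vectors in a period. Together with separation, this gives (i) and $\|\Gamma\|=1$. The upper bounds on the derivatives follow from $\beta_i(\tau)=\beta_0(\tau-i)$.

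Let $\sigma>\tau$. For the three or four indices with $|\tau-i|<2$, put
$$X_i=\beta_i'(\tau)/\beta_i(\tau),\qquad Y_i=\beta_i(\sigma)/\beta_i(\tau).$$
Since $\log B$ is strictly concave on $(-2,2)$, the sequence $X_i$ is strictly increasing. For the same reason $Y_i$ is nondecreasing, and it is nonconstant when $k(\tau,\sigma)>0$. From $\sum\beta_i(\tau)^2=1$ and $\sum\beta_i(\tau)^2X_i=0$ we get

$$\partial_\tau k(\tau,\sigma)=\sum_{i<j}\beta_i(\tau)^2\beta_j(\tau)^2(X_j-X_i)(Y_j-Y_i)>0.$$

The case $\sigma<\tau$ is symmetric, so (ii) holds.

The function $\|\Gamma'(\tau)\|^2=\sum\beta_i(\tau)^2X_i^2$ is positive and has period one, so it is at least $c$. Finally, $k\le 1$ and (ii) imply $k(\tau,\sigma)<1$ for $\tau\ne\sigma$. Since $k(\tau+1,\sigma+1)=k(\tau,\sigma)$ and $4\delta\le1/2$, (iii) follows from (i) by compactness. □

For $x\in R^m$, let

$$a(x)=\max_\tau x^T\Gamma(\tau),\qquad \Omega=\{x\mid a(x)>(1-\rho)\|x\|\}.$$

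**Lemma 2.2.** *There is an absolute constant $\rho\in(0,1/2]$ such that, for $x\in\Omega$, the maximum defining $a(x)$ is attained at a unique $\tau=\tau(x)$ modulo $2N$. The functions $a$ and $\tau$ are smooth on $\Omega$, and*

$$x^T\Gamma'(\tau)=0,\quad \nabla a=\Gamma(\tau),\quad \nabla\tau=\frac{\Gamma'(\tau)}{-x^T\Gamma''(\tau)},\quad c\|x\|\le-x^T\Gamma''(\tau)\le C\|x\|. \tag{2.1}$$

**Proof.** By homogeneity, we may assume $\|x\|=1$. Every maximizer $\tau$ satisfies $\|x-\Gamma(\tau)\|^2<2\rho$. We have $\Gamma^T\Gamma''=-\|\Gamma'\|^2\le-c$. Hence there is an absolute $\omega>0$ such that, for small $\rho$,
$$x^T\Gamma''(\sigma)\le-c/2\quad\text{whenever } |\sigma-\tau|\le\omega.$$
If $\rho$ is small enough, Lemma 2.1(iii) places every maximizer in this interval. Strict concavity then gives uniqueness. The remaining statements follow by applying the implicit function theorem to $x^T\Gamma'(\tau)=0$. □

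We fix this $\rho$. Differentiating (2.1) shows that, on $\Omega\cap\{\|x\|\ge t\}$, the first three derivatives of $a$ and $\tau$ are bounded in terms of $t>0$ alone. This is what makes the cutoffs used below tame.

We call $x$ *remote* if $x\in\Omega$ and $|\tau(x)|>N-2$.

We next define two mappings from $R^m$ into the truncated cone

$$K=\{b\,\Gamma(\sigma)\mid 0\le b\le2,\ |\sigma|\le N\}.$$

Let $\zeta$ be a fixed smooth function of $a(x)$ and $\|x\|$ with values in $[0,1]$. We choose it with compact support in $\Omega\cap\{a<2\}$ and equal to $1$ at the points $b\Gamma(\sigma)$ with $1/6\le b\le1$. Write
$$\lambda_j=\lambda(6b-j),\qquad \varsigma(\tau)=\operatorname{sign}(\tau)\,\lambda(|\tau|)\,\lambda(N-|\tau|),$$
and put

$$\bar T(b,\tau)=\big[1-(\lambda_1-\lambda_3)\lambda(|\tau|-1)\big]\,\Gamma(\vartheta),\qquad \vartheta=\lambda_2\big(\tau-\varsigma(\tau)\big)+\lambda_4\big(1+\varsigma(\tau)\big). \tag{2.2}$$

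If $|\tau|\ge2$ and $\lambda_2$ is not locally equal to $0$ or $1$, the bracket in (2.2) vanishes in a neighborhood. Hence $\bar T$ is well defined for $\tau$ modulo $2N$, and it is tame. Also $|\vartheta|\le|\tau|+1$, and $\bar T=\Gamma(0)$ for $b\le1/6$. On $\Omega$, set

$$S(x)=\zeta(x)a(x)\Gamma(\tau(x)),\qquad T(x)=\bar T\big(\zeta(x)a(x),\tau(x)\big).$$

Outside $\Omega$, set $S=0$ and $T=\Gamma(0)$. Both mappings are tame and take values in $K$. The functions

$$W_1(x,y)=1-e^{-\|y-S(x)\|^2},\qquad W_2(x,y)=1-e^{-\|x-T(y)\|^2}$$

are therefore tame as well.

**Lemma 2.3.** *There is an absolute constant $c_1>0$ such that $W_1(x,y)+W_2(x,y)\ge c_1$ whenever $x$ is not remote.*

**Proof.** We first show that, for $0\le b\le1$,

$$\|\bar T(b,\tau)-b\Gamma(\tau)\|\ge c\quad\text{if } b\le1/6\text{ or }|\tau|\le N-1. \tag{2.3}$$

There are three cases.

- If the bracket in (2.2) equals $1$ and $b\le5/6$, the two vectors differ in norm by at least $1/6$. This includes all $b\le1/6$.
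- If $b>5/6$, then $\vartheta=\tau+1$.
- If the bracket is less than $1$, then $1/6<b<4/6$ and $1<|\tau|\le N-1$. Thus $\vartheta=\lambda_2(\tau-\operatorname{sign}\tau)$.

In the last two cases $b>1/6$ and $|\vartheta-\tau|\ge1$. By Lemma 2.1(iii), the point $b\Gamma(\tau)$ is then at distance at least $c$ from the ray through $\Gamma(\vartheta)$. This proves (2.3).

Now suppose that $\|y-S(x)\|\le\omega$ and $\|x-T(y)\|\le\omega$. Write $\bar x=T(y)=b\Gamma(\tau)$ with $0\le b\le1$. We have $T(S(\bar x))=\bar T(b,\tau)$. Indeed, $S(\bar x)=\bar x$ if $b\ge1/6$, and both sides equal $\Gamma(0)$ otherwise. Therefore

$$\|\bar T(b,\tau)-b\Gamma(\tau)\|=\|T(S(\bar x))-T(y)\|\le C\omega.$$

If $\omega$ is a small absolute constant, (2.3) forces $b>1/6$ and $|\tau|>N-1$. Since $\|x-\bar x\|\le\omega$, a further decrease of $\omega$ gives $x\in\Omega$ and, by Lemma 2.1(iii), $|\tau(x)-\tau|<1$. Hence $x$ is remote. We may take $c_1=1-e^{-\omega^2}$. □

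We now introduce a function that is almost flat on $K$. For $x\in\Omega$, write $x=a\Gamma+\nu$, where $a=a(x)$ and $\Gamma=\Gamma(\tau(x))$. Then $\nu$ is orthogonal to $\Gamma$ and $\Gamma'$, and $\|\nu\|^2=\|x\|^2-a^2$. Define

$$U(x)=\|x\|^2-\lambda(4-a)\,a^2\chi(s),\qquad s=\frac{\|\nu\|^2/\rho+\delta^2}{a^2}, \tag{2.4}$$

and let $U(x)=\|x\|^2$ outside $\Omega$. The second term in (2.4) is supported in the compact set

$$\Omega_0=\{x\mid a(x)\ge(1-\rho/2)\|x\|,\ \delta\le\|x\|\le5\}\subset\Omega,$$

so $U$ is smooth. On $\Omega$ we have

$$\nabla U(x)=\gamma_1\Gamma+2\gamma_2\nu, \tag{2.5}$$

where

$$\gamma_1=2a\big[1-\lambda(4-a)(\chi(s)-s\chi'(s))\big]+\lambda'(4-a)a^2\chi(s),\qquad \gamma_2=1-\lambda(4-a)\chi'(s)/\rho.$$

The properties of $\chi$ give $\chi(s)\le\chi(s)-s\chi'(s)\le1$ and $1-\chi(s)\le C\sqrt s$. Consequently,

$$0\le\gamma_1\le Ca,\qquad 1\le\gamma_2\le C,\qquad \gamma_1\le C(\|\nu\|+\delta)\ \text{ if } a\le3. \tag{2.6}$$

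The next lemma says that a weak attraction toward a point of $K$ leaves no nearly critical point elsewhere.

**Lemma 2.4.** *Let $\alpha_0,\omega\in(0,1)$. There is $\delta_0>0$, depending only on $\alpha_0$ and $\omega$, such that the following holds for $\delta\le\delta_0$. If $w\in K$, $\alpha\in[\alpha_0,1]$ and*

$$\|\nabla U(x)+\alpha(x-w)\|\le\delta,$$

*then $\|x-w\|\le\omega$.*

**Proof.** It suffices to prove $\|x-w\|\le C_0\omega$ with $C_0$ depending only on $\alpha_0$. Let $e=\nabla U(x)+\alpha(x-w)$ and $w=b\Gamma(\sigma)$. We may assume $\delta\le\alpha_0\omega/8$.

Case (i): $x\notin\Omega$. Then $\alpha w+e=(2+\alpha)x\notin\Omega$. Thus $\alpha b-\delta\le(1-\rho)(\alpha b+\delta)$, which gives $\alpha b\le2\delta/\rho$. Hence both $\|w\|$ and $\|x\|$ are at most $C\omega$.

In the other cases $x\in\Omega$, and we write $\tau=\tau(x)$. By (2.1) and (2.5),

$$e^T\Gamma=\gamma_1+\alpha(a-w^T\Gamma),\qquad e^T\Gamma'=-\alpha w^T\Gamma', \tag{2.7}$$

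$$e-(e^T\Gamma)\Gamma=(2\gamma_2+\alpha)\nu-\alpha\big(w-(w^T\Gamma)\Gamma\big). \tag{2.8}$$

Since $\gamma_1\ge0$, the first identity in (2.7) yields $a\le w^T\Gamma+\omega\le3$.

Case (ii): $w^T\Gamma\le\omega$. Then $\|x\|\le2a\le4\omega$. By (2.5) and (2.6),
$$\alpha\|x-w\|\le\delta+\|\nabla U(x)\|\le C\omega.$$

Case (iii): $w^T\Gamma>\omega$. Then $b>\omega$ and $\Gamma(\tau)^T\Gamma(\sigma)>\omega/2\ge4\delta$. Lemma 2.1(i) and the second identity in (2.7) give

$$|\tau-\sigma|<4,\qquad k(\tau,\sigma)>\omega/2,\qquad |\partial_\tau k(\tau,\sigma)|\le C\delta/(\alpha_0\omega).$$

By Lemma 2.1(ii), periodicity and compactness, $|\partial_\tau k|$ has a positive minimum on the set where $k\ge\omega/2$ and $\omega\le|\tau-\sigma|\le4$. This minimum depends only on $\omega$. Hence $|\tau-\sigma|<\omega$ when $\delta_0$ is small enough.

It follows that $\|w-(w^T\Gamma)\Gamma\|\le C\omega$, and (2.8) gives $\|\nu\|\le C\omega$. Then $\gamma_1\le C\omega$ by (2.6), and $|a-w^T\Gamma|\le C\omega/\alpha_0$ by (2.7). These bounds imply $\|x-w\|\le C_0\omega$. □

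We can now define the periodic family. For $0\le\theta\le3$, let

$$G(\theta,x,y)=[\lambda(\theta-1)-\lambda(\theta-2)]W_2-[\lambda(\theta)-\lambda(\theta-1)]W_1+c_1\big[\theta/3-\lambda(\theta-1)\big].$$

This equals $c_1\theta/3$ near $\theta=0$ and $c_1(\theta-3)/3$ near $\theta=3$. It therefore extends to a tame function of period $3$ in $\theta$.

**Lemma 2.5.** *Let $\eta\in(0,1/2]$, and let $\delta$ be sufficiently small in terms of $\eta$ alone. If $x$ is not remote and*

$$\big\|\nabla_{(x,y)}\big[U(x)-U(y)+\eta G(\theta,x,y)\big]\big\|\le\delta, \tag{2.9}$$

*then $\partial_\theta G(\theta,x,y)\ge c_1/6$.*

**Proof.** For $0\le\theta\le3$,

$$\partial_\theta G=\frac{c_1}{3}+\lambda'(\theta-1)(W_1+W_2-c_1)-\lambda'(\theta)W_1-\lambda'(\theta-2)W_2.$$

The second term is nonnegative by Lemma 2.3. At most one of the last two terms is nonzero, so it suffices to bound each of them by $c_1/6$ in modulus.

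Since $W_1,W_2\le1$, we need only consider arguments at which $\lambda'\ge c_1/6$. By compactness, $c_2\le\lambda\le1-c_2$ at such arguments, for an absolute $c_2>0$.

Suppose that $\lambda'(\theta)\ge c_1/6$. Then $G=-\lambda(\theta)W_1+c_1\theta/3$. The $y$-component of (2.9) reads

$$\|\nabla U(y)+\alpha(y-S(x))\|\le\delta,\qquad \alpha=2\eta\lambda(\theta)e^{-\|y-S(x)\|^2}\le1.$$

We have $\alpha\|y-S(x)\|\le1$, while $\nabla U(y)=2y$ for $\|y\|>5$. Thus $\|y\|\le5$, and so $\alpha\ge2\eta c_2e^{-49}$. Lemma 2.4 now makes $W_1$ as small as we wish, and hence $\lambda'(\theta)W_1\le c_1/6$.

If $\lambda'(\theta-2)\ge c_1/6$, then $G=(1-\lambda(\theta-2))W_2+c_1(\theta/3-1)$. The same argument applies to the $x$-component of (2.9), with $w=T(y)$. □

It remains to tie $\theta$ to a third vector $p\in R^m$. Let $r=r(p)$ be the distance from $p$ to the curve, so that $r^2=\|p\|^2-2a(p)+1$. Put $r_0=\rho/8$. Then $\{r\le2r_0\}\subset\Omega_0$. Define

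$$P(p)=E(p)\,h(r^2),\qquad E(p)=1+\|p-\Gamma(0)\|^2,\qquad h(t)=1-\chi(t/r_0^2).$$

The function $h$ is concave and nondecreasing, and it equals $1$ on $[r_0^2,\infty)$. Since $r_0\le 1$, it follows that

$$h+h'\ge1. \tag{2.10}$$

For $r\ge r_0$, we have $\|\nabla P\|=2\|p-\Gamma(0)\|\ge2r_0$. For $r<r_0$, write $\tau=\tau(p)$ and $\bar\nu=p-\Gamma(\tau)$. Then $\|\bar\nu\|=r$, $\bar\nu^T\Gamma'(\tau)=0$ and

$$\nabla P=2h\,(p-\Gamma(0))+2Eh'\,\bar\nu.$$

Using (2.10), $h(r^2)\le Cr^2$ and Lemma 2.1(i), we obtain

$$\|\nabla P\|\le Cr,\qquad \bar\nu^T\nabla P\ge2r^2-Cr^3\min\{1,|\tau|\},\qquad \Gamma'(\tau)^T\nabla P=-2h\,\partial_\tau k(\tau,0). \tag{2.11}$$

Hence there is an absolute constant $r_1\in(0,r_0/4)$ such that

$$\bar\nu^T\nabla P\ge r^2\quad\text{if } r<r_0\text{ and }\min\{r,|\tau|\}\le4r_1. \tag{2.12}$$

Define the cutoffs

$$\zeta_0(p)=\lambda(2-r/r_1),\qquad \zeta_\pm(p)=\lambda(r/r_1-3)\,\lambda(2-r/r_0)\,\lambda(\pm\tau/r_1)\,\lambda(N-|\tau|).$$

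For $z=(p,x,y)\in R^{3m}$, let

$$R(z)=\big(\zeta_0(p)+\zeta_+(p)\big)\,G(3\tau(p),x,y)+\zeta_-(p)\,G(-3\tau(p),x,y),$$

with $R=0$ when $p\notin\Omega$. The function $R$ is tame. In particular, its bounds do not depend on $\delta$.

We now fix the parameters. First choose an absolute constant $\eta\in(0,1/2]$ such that

$$\eta\|\nabla R\|\le r_1/2,\qquad \eta\|\nabla^2R\|\le1/2. \tag{2.13}$$

Then choose $\delta$ so that Lemma 2.5 holds. From now on $\delta$ is also an absolute constant, so $U(x)-\|x\|^2$ is tame. Our potential is

$$\varphi(z)=P(p)+U(x)-U(y)+\eta R(z). \tag{2.14}$$

**Lemma 2.6.** *There is an absolute constant $\varepsilon_1>0$ such that $\|\nabla\varphi(z)\|>\varepsilon_1$ whenever neither $p$ nor $x$ is remote.*

**Proof.** Suppose that neither $p$ nor $x$ is remote and that $\|\nabla\varphi(z)\|\le\varepsilon_1<\min\{\delta,r_1/2\}$. By (2.13), $\|\nabla P(p)\|<r_1$. Hence $r<r_0$, and (2.12) leaves two possibilities:
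$$r<r_1,\qquad\text{or}\qquad r>4r_1\ \text{ and }\ 4r_1<|\tau|\le N-2.$$

Put $\iota=1$ in the first case and $\iota=\operatorname{sign}\tau$ in the second. In both cases $R=G(3\iota\tau(p),x,y)$ near $z$. Thus (2.9) holds with $\theta=3\iota\tau$, and Lemma 2.5 gives

$$\nabla_p\varphi=\nabla P+\iota\gamma\nabla\tau,\qquad \gamma=3\eta\,\partial_\theta G\ge\eta c_1/2. \tag{2.15}$$

By (2.1), $\nabla\tau$ is a positive multiple of $\Gamma'(\tau)$ and has norm at least $c$.

Case (i): $r<r_1$. Since $\bar\nu^T\nabla\tau=0$, (2.12) and (2.15) give $r\le\varepsilon_1$. Then $\|\nabla P\|\le C\varepsilon_1$ by (2.11), and (2.15) yields $\varepsilon_1\ge c-C\varepsilon_1$.

Case (ii): $r>4r_1$. We have $\iota\,\partial_\tau k(\tau,0)\le0$. This follows from Lemma 2.1(ii) where $k>0$, and the derivative vanishes where $k=0$. By (2.11) and (2.15), $\iota\,\Gamma'(\tau)^T\nabla_p\varphi\ge c$.

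Both cases are impossible when $\varepsilon_1$ is a sufficiently small absolute constant. □

## 3 Evaluation complexity

The Hessian of $\varphi$ may have several small eigenvalues at one point. We remove all but one of them with the help of the following function.

**Lemma 3.1.** *For each $l\ge1$ there is a smooth function $\psi:R^l\to R$, of period $2\pi$ in each variable, whose Hessian has rank at least $l-1$ everywhere.*

**Proof.** We construct by induction smooth periodic functions $\psi$ and $q$ such that the mapping $(\nabla\psi,q):R^l\to R^{l+1}$ has injective derivative everywhere. Deleting the last row of that derivative then proves the lemma.

For $l=1$, take $\psi=q=\sin$. Given $\psi$ and $q$ on $R^l$, add a constant to $q$ so that $q\ge1$. For a positive integer $M$, set

$$\tilde\psi(u,t)=\psi(u)+M^{-1}q(u)\sin Mt,\qquad \tilde q(u,t)=q(u)\sin Mt.$$

In the variables $u$ and $\theta=Mt$, the mapping $(\nabla\tilde\psi,\tilde q)$ is

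$$\big(\nabla\psi(u)+M^{-1}\sin\theta\,\nabla q(u),\ \ q(u)\cos\theta,\ \ q(u)\sin\theta\big).$$

As $M\to\infty$, it converges in $C^1$ on the torus. The derivative of the limit sends $(\xi,\xi_0)\ne0$ to a vector of squared norm

$$\|\nabla^2\psi\,\xi\|^2+(\nabla q^T\xi)^2+q^2\xi_0^2>0.$$

By compactness, the derivative is injective everywhere for large $M$. □

Fix such a function $\psi$ for $l=12$. By periodicity, the second smallest singular value of $\nabla^2\psi$ is at least an absolute constant $c_3>0$.

Let $\bar\zeta$ be a fixed smooth function of $a(x)$ and $\|x\|$ that equals $1$ near $\Omega_0$ and has compact support in $\Omega$. Define the tame mapping

$$g_0(x)=\bar\zeta(x)\big(\|x\|^2,\ a(x),\ \cos2\pi\tau(x),\ \sin2\pi\tau(x)\big)\in R^4,$$

with $g_0=0$ outside $\Omega$. Let $\Sigma=\operatorname{diag}(I_8,-I_4)$. For positive constants $M,\Lambda,t$ and $u\in R^{12}$, put

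$$g(z)=M\big(g_0(p),g_0(x),g_0(y)\big),\qquad \Phi(z,u)=\varphi(z)+u^T\Sigma u+\Lambda t^2\psi\Big(\frac{u+g(z)}{t}\Big). \tag{3.1}$$

**Lemma 3.2.** *There are positive absolute constants $M,\Lambda,t,\mu_1,C_1$ for which $\Phi$ has the following properties.*

*(i) With $A=\operatorname{diag}(I_{2m},-I_m,\Sigma)$, the quantities $\|\nabla\Phi(z,u)-2A(z,u)\|$, $\|\nabla^2\Phi\|$ and $\|\nabla^3\Phi\|$ are at most $C_1$ everywhere.*

*(ii) At every point, $\nabla^2\Phi$ has at most one eigenvalue in $(-\mu_1,\mu_1)$.*

*(iii) If neither $p$ nor $x$ is remote, then $\|\nabla\Phi(z,u)\|>\varepsilon_1/2$.*

**Proof.** We first choose $M$. For $x\in\Omega_0$ and $\xi\in R^m$, each of the numbers

$$|x^T\xi|,\qquad|\nabla a(x)^T\xi|,\qquad|\nabla\tau(x)^T\xi| \tag{3.2}$$

is at most $\|g_0'(x)\xi\|$. Note also that $\nabla^2a=\Gamma'\nabla\tau^T$.

On $\Omega$, the function $U$ depends only on $\|x\|^2$ and $a$, and its partial derivative with respect to $\|x\|^2$ is $\gamma_2\ge1$. By the chain rule, $\xi^T\nabla^2U\xi$ equals $2\gamma_2\|\xi\|^2$ plus terms that each contain a factor from (3.2). In the same way, $\xi^T\nabla^2P\xi$ equals $2(h+Eh')\|\xi\|^2$ plus such terms, and $h+Eh'\ge1$ by (2.10). Outside $\Omega_0$ both Hessians equal $2I$.

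Thus, for $H=\nabla^2U(x)$ or $H=\nabla^2P(x)$ and every $x\in R^m$,

$$\xi^TH\xi\ge2\|\xi\|^2-C\|\xi\|\,\|g_0'(x)\xi\|\ge\tfrac32\|\xi\|^2-\tfrac12C^2\|g_0'(x)\xi\|^2.$$

Take $M=C/2$, and write

$$D=g'(z),\qquad H_0=\nabla^2\varphi(z)+2D^T\Sigma D.$$

The matrix $H_0-\eta\nabla^2R$ is block diagonal. Its $p$-block and $x$-block are at least $\frac32I$, and its $y$-block is at most $-\frac32I$. By (2.13),

$$\|H_0^{-1}\|\le1. \tag{3.3}$$

Next we choose $\Lambda$. Differentiating (3.1) gives $\nabla^2\Phi=H_1+H_2$, where

$$H_1=\begin{pmatrix}\nabla^2\varphi&0\\0&2\Sigma\end{pmatrix}+\Lambda\begin{pmatrix}D^T\\I\end{pmatrix}\nabla^2\psi\begin{pmatrix}D&I\end{pmatrix},\qquad H_2=\Lambda t\sum_{i=1}^{12}\partial_i\psi\begin{pmatrix}\nabla^2g_i&0\\0&0\end{pmatrix}.$$

Let

$$Z=\begin{pmatrix}I&0\\-D&I\end{pmatrix}\begin{pmatrix}I&2H_0^{-1}D^T\Sigma\\0&I\end{pmatrix}.$$

Direct multiplication yields

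$$Z^TH_1Z=\begin{pmatrix}H_0&0\\0&\Lambda\nabla^2\psi+H_3\end{pmatrix},\qquad H_3=2\Sigma-4\Sigma DH_0^{-1}D^T\Sigma.$$

By (3.3), $\|Z\|$ and $\|H_3\|$ are bounded by an absolute constant $C_2$ that does not depend on $\Lambda$ or $t$. Take $\Lambda=(C_2+1)/c_3$. Then the second smallest singular value of $Z^TH_1Z$ is at least $1$, so that of $H_1$ is at least $C_2^{-2}$. Put $\mu_1=C_2^{-2}/2$.

Finally, $\|H_2\|$ and the gradient of the last term of (3.1) are both bounded by $C\Lambda t$. Choose $t$ so that this bound is at most $\min\{\mu_1,\varepsilon_1/2\}$. Then (ii) follows from the perturbation inequality for singular values, and (iii) follows from Lemma 2.6. Property (i) holds because $\Phi$ differs by a tame function from

$$\|p-\Gamma(0)\|^2+\|x\|^2-\|y\|^2+u^T\Sigma u.$$

This proves the lemma. □

We can now state and prove the main result.

**Theorem 3.1.** *There are positive absolute constants $L,\mu,\varepsilon,c$ such that the following statements hold for all sufficiently large $n$.*

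*(i) There are a matrix $A$ and a probability distribution on finitely many mappings $F:R^n\to R^n$, each satisfying Assumption 1 with $A$, $L$ and $\mu$, with the following property. Every deterministic or randomized method that makes at most $e^{cn}$ evaluations finds a point with $\|F\|\le\varepsilon$ with probability at most $e^{-cn}$.*

*(ii) There is a deterministic method that, for every mapping satisfying Assumption 1, finds such a point with at most $(1+2L/\varepsilon)^n$ values of $F$.*

**Proof.** The closed unit ball contains a solution and has an $(\varepsilon/L)$-net of at most $(1+2L/\varepsilon)^n$ points. Evaluating $F$ on this net proves (ii).

For (i), let $d=\lfloor(n-21)/24\rfloor$. The function $\Phi$ has $3m+12=24d+21$ variables. Append the remaining variables by adding their squares to $\Phi$ and ones to the diagonal of $A$. Then set

$$F(X)=\frac{\nabla\Phi(C_1X)}{2C_1}.$$

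By Lemma 3.2, $F$ satisfies Assumption 1 with $\mu=\min\{1,\mu_1/2\}$ and an absolute constant $L$. Put $\varepsilon=\varepsilon_1/(4C_1)$. By Lemma 3.2(iii), it suffices to show that a method evaluating $\Phi$ is unlikely to choose a point at which $p$ or $x$ is remote.

Let $Q=\lfloor e^{\delta^2d/8}\rfloor$ and $N=12Q$. Choose all signs in one period of $v$ independently and uniformly. By Hoeffding's inequality, the probability that $v$ is not separated is at most $4N^2e^{-\delta^2d/2}$. This is at most $1/2$ for large $d$. Our distribution is that of $v$ conditioned on being separated.

For $1\le j\le N-5$, call a point *$j$-shallow for $v$* if

$$w^Tv_i\le\|w\|/4\quad\text{for all } w\in\{p,x,y\}\text{ and } j<|i|\le N.$$

Suppose that a block $w$ of such a point lies in $\Omega$. Since $a(w)>\|w\|/2$ and $\sum_i\beta_i\le2$, some index with $|i-\tau(w)|<2$ satisfies $w^Tv_i>\|w\|/4$. Hence

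$$|\tau(w)|<j+2. \tag{3.4}$$

In particular, $w$ is not remote.

We claim that if two separated sequences agree for $|i|\le j+5$, and a point is $j$-shallow for both, then their potentials $\Phi$ agree near that point. To see this, note that the two curves coincide for $|\tau|\le j+3$, and consider a block $w$.

If $w$ lies in the set $\Omega$ of one sequence, then by (3.4) it lies in that of the other. Near $w$, both maximizers lie in $(-j-2,j+2)$, so the two functions $a$ agree, and so do the two functions $\tau$. Since $|\vartheta|\le|\tau|+1$ in (2.2), the mappings $U,P,S,T,g_0$ and all the cutoffs agree near $w$.

If $w$ lies in neither set $\Omega$, these mappings are given near $w$ by formulas that do not involve the random vectors. This proves the claim.

Now fix a deterministic method with $Q$ evaluations. For any $v$, separated or not, define an auxiliary run as follows. At the $l$th evaluation, look for a separated sequence that agrees with $v$ for $|i|\le5l+5$ and for which the chosen point is $5l$-shallow. Answer with the germ of $\Phi$ for the first such sequence in a fixed ordering. Stop if there is none.

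The $l$th point of this run depends only on the $v_i$ with $|i|\le5l$. It is therefore independent of the other vectors in the period. For a fixed $w$ and a random $v_i$, Hoeffding's inequality gives
$$\Pr(w^Tv_i>\|w\|/4)\le e^{-d/32}.$$
Thus, except with probability at most $6NQe^{-d/32}$, the $l$th point of the auxiliary run is $5l$-shallow for $v$ for every $l$ that the run reaches.

Suppose that this event occurs and that $v$ is separated. Then $v$ itself is an eligible sequence at every step. By the claim and induction on $l$, the auxiliary run coincides with the true run. By (3.4), none of its points has a remote block, so the method fails.

Under our distribution, the success probability is therefore at most

$$12NQe^{-d/32}\le144\,e^{\delta^2d/4-d/32}\le144\,e^{-7d/256}.$$

Take $c=\delta^2/200$. For large $n$, we have $e^{cn}\le Q$, and the last bound is at most $e^{-cn}$. Averaging over the internal randomness extends the bound to randomized methods. □

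## 4 Final remarks

Theorem 3.1 applies to the methods of [10, 11, 15], and also to Newton, Levenberg-Marquardt and continuation methods. On the systems constructed here, the algorithm of [15] satisfies (1.2), a solution exists, and the Jacobian has $n-1$ uniformly well conditioned directions at every point. Even so, no change of search direction or line search can guarantee a small residual within $e^{o(n)}$ evaluations.

We have not computed the constants, and the ratio $L/\mu$ produced by the proof is large. The theorem does not cover $L/\mu$ close to $1$. Also, Assumption 1(iii) lets different eigenvalues cross zero at different points. We do not know whether the lower bound remains true when the exceptional eigenvalue must keep the same position in the ordered spectrum throughout $R^n$.
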